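# The Cost of Representing Nested Uncertainty Sets in Distributionally Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Mannor showed that a Markov decision process whose parameters are described by $n$ nested confidence sets is equivalent to a robust MDP with one uncertainty set. They cautioned that this set might be too complicated to represent when $n$ is large. We determine the worst-case cost of representing it, up to logarithmic factors. We allow auxiliary variables and arbitrary convex constraints, each on a bounded number of linear forms. This covers linear, second-order cone and exponential cone programs, but not large semidefinite blocks. If the one-step value must be accurate to $\epsilon$ for all successor values in $[0,1]$, the number of constraints exceeds that of one confidence set by the factor $\min\{n,1/\epsilon\}$. The factor is $\min\{n,1/\sqrt\epsilon\}$ when the confidence levels are equally spaced and the sets are cut from a fixed polytope by moving one inequality in equal steps. In that setting, for any fixed $\delta>0$, a polytope with only $O(\log^2 n)$ facets can force $n^{1-\delta}$ constraints at accuracy $n^{-3}$. Evaluating one Bellman update exactly is also #P-hard there, when $n$ is infinite or written in binary.

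## 1 Introduction

When the transition probabilities of a Markov decision process (MDP) are not known exactly, a standard remedy is to plan against the worst member of an uncertainty set (e.g., [2, 3, 4]). Xu and Mannor [1] refined this model by giving each state $n$ nested sets, each with its own confidence level. They proved that the resulting distributionally robust problem is again a robust MDP, whose uncertainty set $\hat{\mathcal P}$ is a weighted Minkowski sum of the $n$ sets. Their paper ends by asking whether one can approach a Bayesian model by increasing $n$. The obstacle they name is that $\hat{\mathcal P}$ may have no efficient representation.

In this paper we quantify that obstacle. If each set is described by $M$ constraints, writing out the sum takes $nM$ constraints. One can save by keeping fewer sets and accepting an error. The question is whether some other description, using auxiliary variables or nonlinear constraints, can do much better. Later generalizations of the model also use constraints for every confidence set [5, 6], and a continuum of levels has been handled by discretization [7]. We know of no earlier lower bound for this question.

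The size of such descriptions is the subject of the theory of extended formulations [8, 9]. Exponential lower bounds are known for linear programs [10] and for semidefinite programs with blocks of fixed size [11]; see [12] for recent developments. Closest to our needs, Kwan, Sauermann and Zhao [13] found low-dimensional polytopes whose exact linear formulations are almost as large as their vertex lists. These results do not settle our question. Our summands must be nested, and the bound must survive an error comparable to that of dropping a set. It must also multiply $n$ by $M$, whereas extension complexity is not additive even over Cartesian products [14].

Our main contribution is to show that, in the worst case, *keeping fewer sets is optimal up to logarithmic factors* among all formulations whose constraints have bounded dimension (Theorems 1 and 2). We also show that a nearly linear dependence on $n$ can arise from sets with polylogarithmically many facets (Theorem 3). These bounds are unconditional. They rest on an entropy inequality for sums of nonnegative low-rank matrices. Its proof follows the information-theoretic approach of [15, 16], applied to a lopsided form of set disjointness (cf. [17]).

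**Motivating example.** Large savings are sometimes possible. Let the $i$-th of $d$ sets cap each of $d$ transition probabilities at $1/(d+1-i)$, and give it weight proportional to $d+1-i$. Then $\hat{\mathcal P}$ is a scaled permutahedron, which needs only $O(d\log d)$ inequalities instead of order $d^2$ [18]. Now consider a planner who knows some linear inequalities among the transition probabilities, together with bounds on the quantiles of one of them, say the probability of a breakdown. The nested sets differ in a single number, so one might expect a similar saving. Theorems 2 and 3 show that this expectation can fail.

## 2 Preliminaries and Problem Setup

Our lower bounds need only one decision state, with one action and $d$ successor states. Let $\Delta_d$ be the probability simplex. We are given nonempty compact convex *layers* $\mathcal P^1\subseteq\dots\subseteq\mathcal P^n\subseteq\Delta_d$ and *levels* $0=\lambda_0\le\lambda_1\le\dots\le\lambda_n=1$. A distribution $\mu$ of the transition vector is admissible if $\mu(\mathcal P^i)\ge\lambda_i$ for all $i$. By [1, Lemma 3], the set of means of admissible distributions is
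$$\hat{\mathcal P}=\sum_{i=1}^n(\lambda_i-\lambda_{i-1})\mathcal P^i .$$
Write $\sigma_{\mathcal K}(v)=\min_{p\in\mathcal K}v^\top p$. If the successors have values $v$, the distributionally robust Bellman update is $\sigma_{\hat{\mathcal P}}(v)$.

**Definition 1.** A *$k$-formulation of size $r$* of a convex set $\mathcal K$ is a description
$$\mathcal K=\{p\mid \exists u:\ (p,u)\in\mathcal L,\ A_l(p,u)\in\mathcal C_l,\ l=1,\dots,r\},$$
where $\mathcal L$ is an affine subspace, each $A_l$ is an affine map into $\mathbb R^k$, and each $\mathcal C_l\subseteq\mathbb R^k$ is convex. The least such $r$ is denoted $\operatorname{size}_k(\mathcal K)$.

Variables and linear equations are free of charge. Linear programs have $k=1$. Exponential and power cone programs have $k=3$, as do second-order cone programs after large cones are split into three-dimensional ones. Throughout, $k$ is an arbitrary constant.

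**Definition 2.** A compact convex set $\mathcal K\subseteq\Delta_d$ is *$\epsilon$-equivalent* to $\hat{\mathcal P}$ if $|\sigma_{\mathcal K}(v)-\sigma_{\hat{\mathcal P}}(v)|\le\epsilon$ for all $v\in[0,1]^d$. The least $\operatorname{size}_k(\mathcal K)$ among such sets is denoted $\operatorname{size}^\epsilon_k(\hat{\mathcal P})$.

This requirement is necessary if $\mathcal K$ is to give $\epsilon$-optimal decisions for all rewards. If it fails at $v$, a second action with a suitable sure reward makes the $\mathcal K$-robust decision lose more than $\epsilon$.

**Definition 3.** A *sliced family* consists of a polytope $\mathcal Q\subseteq\Delta_d$ and an affine function $t$ with $t(\mathcal Q)=[0,1]$. Put $\mathcal Q(\lambda)=\{p\in\mathcal Q\mid t(p)\le\lambda\}$. We write $\hat{\mathcal Q}_n$ for the set $\hat{\mathcal P}$ given by layers $\mathcal Q(i/n)$ and levels $i/n$. Its limit $\hat{\mathcal Q}_\infty$ is the compact convex set with $\sigma_{\hat{\mathcal Q}_\infty}=\int_0^1\sigma_{\mathcal Q(\lambda)}\,d\lambda$.

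For a function $f$ of the level, $\langle f\rangle$ denotes $\frac1n\sum_{i=1}^n f(i/n)$, or $\int_0^1f$ if $n=\infty$. A closed interval $I\subseteq(0,1]$ satisfies
$$\langle \mathbf 1_I\rangle\ge |I|/2\quad\text{whenever } n|I|\ge1. \tag{1}$$

We describe our examples by nonnegative vectors $z\in\mathbb R^{d-1}$ with $\|z\|_1\le W$, and identify $z$ with the transition vector $(z/W,\,1-\|z\|_1/W)\in\Delta_d$. This identification preserves sizes and Minkowski averages.

## 3 Representing the uncertainty set: The general nested case.

In this section the layers are arbitrary nested sets. The first part of the following theorem is an elementary quadrature bound. The second part shows that it is nearly optimal.

**Theorem 1.** *Fix $k$. Let $n$ be finite, $0<\epsilon<1$, and $N=\min\{n,1/\epsilon\}$.*

1. *If $\operatorname{size}_k(\mathcal P^i)\le M$ for all $i$, then $\operatorname{size}_k^\epsilon(\hat{\mathcal P})\le M\lceil N\rceil$.*
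2. *There is $c=c(k)>0$ with the following property. Whenever $N\ge1/c$, there are a number $M\le N^3$, levels, and $n$ nested polytopes, each having a linear formulation with at most $M$ inequalities, such that*
$$\operatorname{size}_k^\epsilon(\hat{\mathcal P})\ge c\,MN/\ln^9N .$$

### 3.1 Proof of Theorem 1

For part 1, put $\mathcal P(\lambda)=\mathcal P^i$ on $(\lambda_{i-1},\lambda_i]$. For $v\in[0,1]^d$, the function $\lambda\mapsto\sigma_{\mathcal P(\lambda)}(v)$ is monotone, takes values in $[0,1]$, and has integral $\sigma_{\hat{\mathcal P}}(v)$. Hence $\frac1J\sum_{j=1}^J\mathcal P(j/J)$ is $(1/J)$-equivalent to $\hat{\mathcal P}$. We use either this set with $J=\lceil1/\epsilon\rceil$, or $\hat{\mathcal P}$ itself.

Part 2 takes three steps. We first show that certain matrices are not sums of few nonnegative low-rank matrices. We then turn this into a criterion for uncertainty sets. Finally we construct nested layers that meet the criterion.

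Let $\Sigma$ be an alphabet of $q\ge16$ symbols, let $\rho$ be a positive integer, and put
$$\eta=\frac1{16\ln q},\qquad \tau=16\rho\ln^2q .$$
Entropy $H$ uses natural logarithms. For a nonnegative matrix $U(x,X)$ indexed by $x\in\Sigma$ and $X\subseteq\Sigma$, let $U^{\rm in}$ and $U^{\rm out}$ be the sums of its entries with $x\in X$ and $x\notin X$, respectively.

**Lemma 1.** *Suppose that $U$ has rank at most $\rho$ and $U^{\rm in}>0$. Draw $(x,X)$ with probability $\mathbf 1[x\in X]\,U(x,X)/U^{\rm in}$. Then*
$$H(x\mid X)\le\ln(2\tau)+\ln q\,\Big[\frac2\tau\big(q\ln2-H(X)+2\rho\ln q\big)+4\eta+4\frac{U^{\rm out}}{U^{\rm in}}\Big].$$

*Proof.* Normalize each nonzero column of $U$ to a probability vector $u_X$ on $\Sigma$. These vectors lie in a subspace of dimension at most $\rho$. By the usual volume argument, a maximal subset $\mathcal N$ that is $\eta$-separated in $\ell_1$ has at most $(1+2/\eta)^\rho\le q^{2\rho}$ members. Choose $\pi_X\in\mathcal N$ with $\|\pi_X-u_X\|_1\le\eta$.

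For $\pi\in\mathcal N$, define
$$\Lambda_\pi=\{x\mid\pi(x)<1/\tau\},\qquad \Psi_\pi(X)=\pi(\Lambda_\pi\cap X)-3\pi(\Lambda_\pi\setminus X).$$
By convexity, $e^{y/2}+e^{-3y/2}\le2$ for $y\in[0,1]$. Factoring over the symbols therefore gives $\sum_{X\subseteq\Sigma}e^{\tau\Psi_\pi(X)/2}\le2^q$. It follows that $\sum_Xe^{\tau\Psi_{\pi_X}(X)/2}\le q^{2\rho}2^q$, and Jensen's inequality yields
$$\frac\tau2\,\mathbb E\,\Psi_{\pi_X}(X)+H(X)\le q\ln2+2\rho\ln q. \tag{2}$$

Write $\Lambda=\Lambda_{\pi_X}$ and $o_X=u_X(\Sigma\setminus X)$. Given $X$, the law of $x$ is $u_X$ conditioned on the set $X$. Thus
$$\Pr[x\in\Lambda\mid X]\le u_X(\Lambda\cap X)+o_X\le\Psi_{\pi_X}(X)+4\eta+4o_X .$$
Summing column by column shows that $\mathbb E\,o_X\le U^{\rm out}/U^{\rm in}$. At most $\tau$ symbols lie outside $\Lambda$, so
$$H(x\mid X)\le\ln2+\ln\tau+\Pr[x\in\Lambda]\ln q.$$
Combining these bounds with (2) proves the lemma. ∎

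A *configuration* consists of $m$ pairs $(a_i,B_i)$ with $a_i\in\Sigma$ and $B_i\subseteq\Sigma$. Let $\nu$ be its number of *misses*, that is, indices with $a_i\notin B_i$. A *split* assigns one member of each pair to a row index and the other to a column index. The choice may differ between pairs. Given a split, a function of configurations is a matrix.

**Lemma 2.** *Fix a split. Let $T=T_1+\dots+T_r$, where each $T_l$ is nonnegative and has rank at most $\rho$. If $T=1$ whenever $\nu=0$, and $T\le\eta$ whenever $\nu=1$, then*
$$r\ge\Big(\frac{q}{174\rho\ln^2q}\Big)^m .$$

*Proof.* We may assume $r\le q^m$. Draw the pairs independently and uniformly from the $q2^{q-1}$ pairs with $a_i\in B_i$. Then draw an index $R$ with $\Pr[R=l\mid a,B]=T_l(a,B)$. Put $D_i=(a_{<i},B_{>i})$.

We have $H(a\mid B)\ge m\ln(q/2)$ and $H(B\mid a)=m(q-1)\ln2$. Conditioning on $R$ lowers each by at most $\ln r$. By the chain rule, and because further conditioning cannot increase entropy,
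$$\sum_iH(a_i\mid B_i,D_i,R)\ge H(a\mid B,R)\ge m\ln(q/2)-\ln r, \tag{3}$$
$$\sum_iH(B_i\mid D_i,R)\ge H(B\mid a,R)\ge m\big(q\ln2-\ln(2q)\big). \tag{4}$$

Fix $i$ and a value of $D_i$. Let $U_l(x,X)$ be the conditional expectation of $T_l$ at the random configuration whose $i$-th pair is overwritten by $(x,X)$. Here $x\notin X$ is allowed. The remaining random variables, $B_{<i}$ and $a_{>i}$, come from distinct pairs and are mutually independent. The row and column indices are therefore independent. Taking expectations in a rank factorization of $T_l$ shows that $U_l$ has rank at most $\rho$.

Given $D_i$, the event $R=l$ has probability $U_l^{\rm in}/(q2^{q-1})$. On this event, $(a_i,B_i)$ has the law in Lemma 1. Overwriting with $x\notin X$ creates exactly one miss, so $\sum_lU_l^{\rm out}\le\eta\,q2^{q-1}$. Hence $\mathbb E[U_R^{\rm out}/U_R^{\rm in}\mid D_i]\le\eta$.

Average Lemma 1 over $R$, $D_i$ and $i$, and apply (3) and (4):
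$$\ln\frac q2-\frac{\ln r}m\le\ln(2\tau)+\ln q\,\Big[\frac2\tau\big(\ln(2q)+2\rho\ln q\big)+8\eta\Big]\le\ln(2\tau)+1 .$$
Thus $r^{1/m}\ge q/(4e\tau)$. The claim follows since $64e<174$. ∎

The next lemma adapts the factorization argument of [8, 9].

**Lemma 3.** *Let $\hat{\mathcal P}$ be a compact convex set of nonnegative vectors $z\in\mathbb R^{d-1}$ with $\|z\|_1\le W$. Fix a split and $\alpha>0$. Suppose that each row index has a point $z\in\hat{\mathcal P}$, and each column index has an affine function $g$, such that:*

- *$g\ge0$ on $\hat{\mathcal P}$, and its linear coefficients are at most $G$ in absolute value;*
- *$g(z)=\alpha$ when $\nu=0$, and $g(z)=0$ when $\nu=1$.*

*If $0\le\epsilon\le\alpha/(64GW\ln q)$, then*
$$\operatorname{size}_k^\epsilon(\hat{\mathcal P})\ge\Big(\frac q{348k\ln^2q}\Big)^m-2d .$$

*Proof.* Work in the coordinates of $\Delta_d$. Let $\mathcal K$ be $\epsilon$-equivalent to $\hat{\mathcal P}$, and put $\mathcal K'=\mathcal K+\epsilon(\Delta_d-\Delta_d)$. This set has a $k$-formulation of size $r=\operatorname{size}_k(\mathcal K)+2d$. Shifting and rescaling $v$ in Definition 2 gives, for all $v\in\mathbb R^d$,
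$$\sigma_{\hat{\mathcal P}}(v)-2\epsilon(\max v-\min v)\le\sigma_{\mathcal K'}(v)\le\sigma_{\hat{\mathcal P}}(v).$$
Therefore $\hat{\mathcal P}\subseteq\mathcal K'$. Also $g+\epsilon'\ge0$ on $\mathcal K'$, where $\epsilon'=4GW\epsilon\le\eta\alpha$.

For each row point, choose a feasible lift $(p,u)$ in the formulation of $\mathcal K'$. Replace each $\mathcal C_l$ by the convex hull $\mathcal C_l'$ of the finitely many points $A_l(p,u)$. The new system is polyhedral, contains all chosen lifts, and projects into $\mathcal K'$.

By Farkas' lemma, $g+\epsilon'=\sum_lg_l\circ A_l$ on $\mathcal L$, where $g_l$ is an affine function on $\mathbb R^k$ that is nonnegative on $\mathcal C_l'$. (The nonnegative constant term is absorbed into $g_1$.) Evaluating at the lifts writes the matrix $T=(g(z)+\epsilon')/(\alpha+\epsilon')$ as a sum of $r$ nonnegative matrices of rank at most $k+1\le2k$. Lemma 2 now applies. ∎

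We now construct the layers. For $a\in\Sigma^3$, let $\chi_a\in\{0,1\}^{3q^2}$ have coordinates $(i,i',w,w')$, where $1\le i<i'\le3$ and $w,w'\in\Sigma$. Its three ones are at $(i,i',a_i,a_{i'})$. Let $\mathcal H$ be the cone generated by these $q^3$ vectors.

For $B=(B_1,B_2,B_3)$, define a linear function $L_B$. Its coefficient at $(i,i',w,w')$ is $1/3$ if the statements $w\in B_i$ and $w'\in B_{i'}$ have the same truth value, and $-1/6$ otherwise. Then $L_B(\chi_a)=1$ if there are zero or three misses, and $L_B(\chi_a)=0$ otherwise. In particular,
$$L_B\ge0\ \text{ on }\mathcal H,\qquad |L_B(y)|\le\|y\|_1/3\ \text{ for all }y. \tag{5}$$

Take $q=\lfloor N/(256\ln N)\rfloor$ and $\Sigma=\{1,\dots,q\}$. A point consists of a probability vector $x$ on $\Sigma$ and nonnegative vectors $y_1,\dots,y_q\in\mathbb R^{3q^2}$ with $\|y_j\|_1\le3x_j$. For $i\le q$, let $\mathcal P^i$ consist of the points with
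$$x_j=0\ \text{ for all }j>i,\qquad y_i\in\mathcal H .$$
These sets are nested, since $y_{i+1}=0$ on $\mathcal P^i$. Each has a linear formulation with at most $M=6q^3$ inequalities. Set $\lambda_i=i/q$, and pad to $n$ layers with copies of $\mathcal P^q$ at level one.

We use $m=4$ pairs. The first three are $(a_i,B_i)$, and the fourth is $(j,Y)$ with $j\in\Sigma$ and $Y\subseteq\Sigma$. Rows are indexed by $(a,Y)$ and columns by $(B,j)$. The reversal of roles in the fourth pair is what multiplies the cost of a layer by the number of layers.

For the column $(B,j)$, put
$$f=x_1+\dots+x_j+L_B(y_j).$$
By (5), we have $f\ge1$ on $\mathcal P^i$ for $i\le j$, and $f\ge0$ on every layer. So $g=f-j/q$ is nonnegative on $\hat{\mathcal P}$.

For the row $(a,Y)$, choose the point of $\mathcal P^i$ with $x_i=1$, $y_i=\mathbf 1[i\in Y]\chi_a$, and all other entries zero. Let $z\in\hat{\mathcal P}$ be the average of these $q$ points. Then
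$$g(z)=\mathbf 1[j\in Y]\,L_B(\chi_a)/q .$$
Lemma 3 applies with $\alpha=1/q$, $G=1$ and $W=4$, because $\epsilon\le1/N\le1/(256q\ln q)$. Since $d=O(q^3)$, it gives
$$\operatorname{size}_k^\epsilon(\hat{\mathcal P})=\Omega(q^4/\ln^8q)=\Omega(MN/\ln^9N).\qquad∎$$

**Remark:** Lemma 3 uses only the dimension and convexity of the sets $\mathcal C_l$. They need not be semialgebraic or computable.

## 4 Representing the uncertainty set: The sliced case.

In a sliced family, the worst-case value is a convex function of the level, so fewer layers suffice. The next theorem shows that this saving is essentially the only one available in general. In both examples of this section, $t$ is a multiple of a single transition probability.

**Theorem 2.** *Fix $k$. Let $n\le\infty$, $0<\epsilon<1$, and $N=\min\{n,\epsilon^{-1/2}\}$.*

1. *Every sliced family with $\operatorname{size}_k(\mathcal Q)\le M$ satisfies $\operatorname{size}_k^\epsilon(\hat{\mathcal Q}_n)\le(M+1)\lceil3N\rceil$.*
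2. *There is $c=c(k)>0$ with the following property. Whenever $N\ge1/c$, there are a number $M\le N^3$ and a sliced family, whose polytope has a linear formulation with at most $M$ inequalities, such that*
$$\operatorname{size}_k^\epsilon(\hat{\mathcal Q}_n)\ge c\,MN/\ln^9N .$$

So far the individual layers have size polynomial in $N$. At a finer accuracy they can be far smaller.

**Theorem 3.** *Fix $k$ and $\delta\in(0,1)$. There is $C=C(k,\delta)$ with the following property. If $n\le\infty$, $\epsilon>0$ and $N=\min\{n,\epsilon^{-1/3}\}\ge C$, then some sliced family with at most $C\ln^2N$ successor states, whose polytope has at most $C\ln^2N$ facets, satisfies*
$$\operatorname{size}_k^\epsilon(\hat{\mathcal Q}_n)\ge N^{1-\delta}.$$

Taking $n=\infty$ gives the following consequence.

**Corollary 1.** *For fixed $k$ and all large $M$, some sliced family whose polytope has at most $M$ facets satisfies $\operatorname{size}_k(\hat{\mathcal Q}_\infty)\ge2^{\Omega(\sqrt M)}$.*

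The set $\hat{\mathcal Q}_\infty$ is the monotone path polytope [19] of $\{(p,\lambda)\mid p\in\mathcal Q,\ t(p)\le\lambda\le1\}$ in the direction $\lambda$. The corollary is therefore also a lower bound for monotone path polytopes.

In the proofs, $h=2q$ and $\Sigma=\{1,3,\dots,h-1\}$. For $t\in[0,1]$, let
$$\xi^t(w)=(1-|ht-w|)_+,\qquad w=0,\dots,h .$$
This is the unique law with mean $ht$ that is concentrated on two consecutive integers.

### 4.1 Proof of Theorem 2

For part 1, writing out all layers costs at most $(M+1)n$. Alternatively, divide $(0,1]$ into the cells $\big((j-1)^2/J^2,\ j^2/J^2\big]$, $j=1,\dots,J$. Replace the layers in each cell by the single set $\mathcal Q(\bar\lambda)$ at their mean level, carrying their total weight.

For $v\in[0,1]^d$, the function $\sigma_{\mathcal Q(\lambda)}(v)$ is convex, nonincreasing and piecewise linear, with values in $[0,1]$. It is therefore a constant minus a nonnegative combination, of total weight at most one, of functions $\min\{\lambda/s,1\}$ with $s\in(0,1]$.

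Such a function incurs an error only in the cell $(l,u]$ containing $s$, and only if that cell contains at least two levels. In that case the cell has weight at most $2(u-l)$, and the function varies on it by at most $(u-l)/u$. The error is thus at most $2(u-l)^2/u\le8/J^2$. Taking $J=\lceil3/\sqrt\epsilon\rceil$ proves part 1.

For part 2, take $q=\lfloor N/(256\ln N)\rfloor$, and use $\chi_a$, $\mathcal H$ and $L_B$ from Section 3.1. A point of $\mathcal Q$ consists of the law $x$ of a random integer $w\in\{0,\dots,h\}$, the coordinate $t=\mathbb Ew/h$, and nonnegative vectors $y_j$ for $j\in\Sigma$. The constraints are
$$\|y_j\|_1\le3x_j\quad(j\in\Sigma),\qquad\sum_{j\in\Sigma}y_j\in\mathcal H .$$
This takes at most $M=6q^3$ inequalities.

We use the same four pairs and the same split as before. For the column $(B,j)$, let
$$\psi_j(w)=(j-1-w)_++(j+1-w)_+,\qquad f=\mathbb E\psi_j(w)+L_B(y_j).$$
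We claim that $f\ge\psi_j(h\lambda)$ on $\mathcal Q(\lambda)$. Put $x^+=\Pr[w\ge j+2]$ and $x^-=\Pr[w\le j-2]$. For any $b$,
$$\mathbb E(b-w)_+-(b-\mathbb Ew)_+=\min\{\mathbb E(b-w)_+,\ \mathbb E(w-b)_+\}.$$
Applying this with $b=j\pm1$ gives
$$\mathbb E\psi_j(w)-\psi_j(\mathbb Ew)\ge\min\{x_j,x^+\}+\min\{x_j,x^-\}\ge\min\{x_j,\ x^++x^-\}.$$
On the other hand, (5) gives both $L_B(y_j)\ge-x_j$ and
$$L_B(y_j)\ge-\sum_{j'\ne j}L_B(y_{j'})\ge-(x^++x^-).$$
Hence $f\ge\psi_j(\mathbb Ew)\ge\psi_j(h\lambda)$, as claimed. So $g=f-\langle\psi_j(h\lambda)\rangle$ is nonnegative on $\hat{\mathcal Q}_n$.

Let $\omega_j=\langle\xi^\lambda(j)\rangle$. We have $\xi^\lambda(j)\ge1/2$ on an interval of length $1/h$. Since $n\ge h$, (1) gives $\omega_j\ge\alpha:=1/(4h)$. For the row $(a,Y)$, let $z$ be the average over the levels of the points
$$x=\xi^\lambda,\qquad y_j=\mathbf 1[j\in Y]\,\frac\alpha{\omega_j}\,\xi^\lambda(j)\,\chi_a\quad(j\in\Sigma).$$
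Each lies in $\mathcal Q(\lambda)$. Since $\psi_j$ is affine between consecutive integers, we obtain $g(z)=\alpha\,\mathbf 1[j\in Y]L_B(\chi_a)$.

With $G=2h$ and $W=5$, Lemma 3 requires $\epsilon\le1/(10240\,q^2\ln q)$, which follows from $\epsilon\le N^{-2}$. The bound follows as in Theorem 1. ∎

### 4.2 Proof of Theorem 3

The idea is to make a small linear program extract the digits of the level. We do this by repeated folding, a device familiar from [20, 21].

A point of $\mathcal Q$ has two blocks. The first consists of a coordinate $t=t_0$ and the laws $x_1,\dots,x_m$ of random integers $w_1,\dots,w_m\in\{0,\dots,h\}$. Writing $t_i=\Pr[w_i\text{ is odd}]$, we impose the linear equations
$$\mathbb Ew_i=ht_{i-1},\qquad i=1,\dots,m .$$
The second block, $y$, consists of a number $\theta$ and nonnegative measures $y_i$ on $\Sigma$ and $y_{ii'}$ on $\Sigma^2$, for $i<i'$. All these measures have total mass $\theta$. The marginals of $y_{ii'}$ are $y_i$ and $y_{i'}$, and
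$$y_i(w)\le x_i(w),\qquad w\in\Sigma .$$
There are $O(m^2q^2)$ coordinates and inequalities, and we may take $W=(m+1)^2$.

We call $x$ *canonical for $\lambda$* if $t_0=\lambda$ and $x_i=\xi^{t_{i-1}}$ for all $i$. For a general $x$, choose integers $b_i\in\{0,\dots,h-1\}$ with $b_i\le\mathbb Ew_i\le b_i+1$, and define the defects
$$e_i=\mathbb E(w_i-b_i)(w_i-b_i-1)\ \ge\ 2\Pr\big[w_i\notin\{b_i,b_i+1\}\big]. \tag{6}$$

**Lemma 4.** *Let $\beta=1/(8h^2)$ and $F=\sum_i\beta^{i-1}\mathbb Ew_i^2-5h^2t_0$. There is a function $\Phi$ such that, on $\mathcal Q(\lambda)$,*
$$F\ge\Phi(\lambda)+\tfrac12\beta^{m-1}\sum_ie_i .$$
*Moreover, $F=\Phi(\lambda)$ exactly when $x$ is canonical for $\lambda$.*

*Proof.* Let $S(t)$ be the second moment of $\xi^t$, and let $Z(t)$ be its mass on the odd integers. These functions are $2h^2$-Lipschitz and $h$-Lipschitz, respectively. We have
$$\mathbb Ew_i^2=S(t_{i-1})+e_i,\qquad|t_i-Z(t_{i-1})|\le e_i .$$
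To see the second relation, compare the parity function with its affine interpolant on $\{b_i,b_i+1\}$. The interpolant has expectation $Z(t_{i-1})$. At an integer at distance $s\ge1$ from this pair, the two functions differ by at most $s+1\le s(s+1)$, which is the integrand in (6).

Define $\phi_m=0$ and $\phi_{i-1}(t)=S(t)+\beta\phi_i(Z(t))$. By induction, each $\phi_i$ is $4h^2$-Lipschitz. Therefore
$$\mathbb Ew_i^2+\beta\phi_i(t_i)\ge\phi_{i-1}(t_{i-1})+e_i/2,$$
with equality when $e_i=0$. Put $\Phi(t)=\phi_0(t)-5h^2t$, which is strictly decreasing. Multiplying by $\beta^{i-1}$ and summing gives
$$F\ge\Phi(t_0)+\tfrac12\sum_i\beta^{i-1}e_i.$$
Since $t_0\le\lambda$, the inequality follows. The equality $F=\Phi(\lambda)$ holds exactly when $t_0=\lambda$ and all defects vanish. ∎

For $a\in\Sigma^m$, let $\chi_a$ now denote the second block with $\theta=1$ and point masses at $a_i$ and $(a_i,a_{i'})$. With $\bar B_i=\Sigma\setminus B_i$, redefine
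$$L_B(y)=\theta-\sum_iy_i(\bar B_i)+\sum_{i<i'}y_{ii'}(\bar B_i\times\bar B_{i'}).$$
Then $L_B(\chi_a)=(\nu-1)(\nu-2)/2\ge0$. This is a variant of the unique disjointness inequalities of [10]. We index rows by $a$ and columns by $B$.

At any point of $\mathcal Q$, let $a_i^*$ be the odd member of $\{b_i,b_i+1\}$. By (6), $y_i$ has mass at most $e_i/2$ away from $a_i^*$. Likewise, $y_{ii'}$ has mass at most $(e_i+e_{i'})/2$ away from $(a_i^*,a_{i'}^*)$. Hence
$$L_B(y)\ge\theta L_B(\chi_{a^*})-\frac m2\sum_ie_i\ge-\frac m2\sum_ie_i .$$
With $\kappa=\beta^{m-1}/m$, Lemma 4 shows that $g=F+\kappa L_B-\langle\Phi\rangle$ is nonnegative on $\hat{\mathcal Q}_n$.

For the row $a$, let $\theta_a(\lambda)=\min_ix_i(a_i)$, where $x$ is canonical for $\lambda$. To bound its average, choose $t_m\in[1/2,1]$ and set $t_{i-1}=(a_i+1-t_i)/h$ for $i=m,\dots,1$. The canonical $x$ for $\lambda=t_0$ then has $x_i(a_i)=t_i\ge1/h$ for all $i$. As $t_m$ varies, $\lambda$ sweeps an interval of length $h^{-m}/2$. If $n\ge2h^m$, then (1) gives
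$$\langle\theta_a\rangle\ge\omega:=\frac1{4h^{m+1}} .$$
Let $z$ be the average over the levels of the feasible points with canonical $x$ and $y=\omega\,\theta_a(\lambda)\chi_a/\langle\theta_a\rangle$. Then
$$g(z)=\alpha L_B(\chi_a),\qquad\alpha=\kappa\omega=\frac{2h}{m(2h)^{3m}} .$$

It remains to choose parameters. Fix $q\ge16$ so large that $q/(348k\ln^2q)\ge(4h)^{1-\delta/2}$, and put $m=\lfloor\ln N/\ln(4h)\rfloor$. Take $G=5h^2$. For large $N$ we have $n\ge2h^m$ and
$$\epsilon\le(4h)^{-3m}\le\frac\alpha{64GW\ln q},$$
because $8^m$ outgrows every polynomial in $m$. Lemma 3 now gives, for large $N$,
$$\operatorname{size}_k^\epsilon(\hat{\mathcal Q}_n)\ge\Big(\frac N{4h}\Big)^{1-\delta/2}-O(\ln^2N)\ge N^{1-\delta}.\qquad∎$$

**Remark:** Apply Lemma 3 directly to $\operatorname{conv}\{\chi_a\}$, with $q=m$ and $\epsilon=0$. This polytope has $V=m^m$ vertices and dimension at most $\ln^4V$, and its $\operatorname{size}_k$ is $V^{1-o(1)}$ for every fixed $k$. The construction of [13] has dimension $\exp(O(\sqrt{\ln V}\ln\ln V))$ and treats linear formulations, although with a smaller $o(1)$ term.

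## 5 Computational hardness

An algorithm might avoid representing the uncertainty set and evaluate only the Bellman updates it needs. For sliced families, the exact version of this task is also hard.

**Theorem 4.** *Consider computing $\sigma_{\hat{\mathcal Q}_n}(v)$ exactly, given rational inequalities for $\mathcal Q$ and rational $t$ and $v$.*

1. *The problem is #P-hard, both for $n=\infty$ and for $n$ given in binary.*
2. *Under the Strong Exponential Time Hypothesis, for no $\delta>0$ can the problem with finite $n$ be solved in time $n^{1-\delta}$ times a polynomial in the input length.*

Expected values of linear programs are known to be #P-hard with many random parameters [22]. Disser and Skutella [23] obtained NP-hardness results from long one-parameter paths. The proof below counts solutions using one parameter.

*Proof.* Fix an integer $s\ge1$ and put $q=2^s+1$. Lemma 4 does not require $q\ge16$. Given a CNF formula on $sm$ variables, divide the variables into $m$ groups of $s$. Encode the assignments to each group by the symbols of $\Sigma\setminus\{1\}$. Add the following constraints to the polytope of Section 4.2:

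- $y_i(1)=0$ for all $i$, and $h\theta\le t_m$;
- for each clause, $\theta\le\sum y_i(w)$, summed over the $(i,w)$ whose partial assignment satisfies the clause.

Since $y=0$ remains feasible, the minimizers of $F$ on $\mathcal Q(\lambda)$ are exactly the points with canonical $x$. Each canonical $x_i$ has at most one odd atom. If $\theta>0$, it follows that $y=\theta\chi_a$ for a satisfying assignment $a$ with all $x_i(a_i)>0$.

For such an $a$ and $i<m$, we have $x_i(a_i)=t_i>2/h$, because $a_{i+1}\ge3$. The largest $\theta$ among the minimizers is therefore
$$\frac1h\sum_{a\text{ satisfying}}\zeta_a(\lambda),\qquad\text{where }\ \zeta_a(\lambda)=t_m\,\mathbf 1[x_i(a_i)>0\text{ for all }i].$$

The levels with $\zeta_a>0$ are obtained from $t_m\in(0,1]$ by the recursions $t_{i-1}=(a_i\pm(1-t_i))/h$. The sign patterns give $2^m$ intervals of length $h^{-m}$ with disjoint interiors. On each, $t_m$ runs linearly between $0$ and $1$. Hence $\langle\zeta_a\rangle=2^{m-1}h^{-m}$ for $n=\infty$. The same holds for $n=h^m$: every grid level has $t_m\in\{0,1\}$, and exactly $2^{m-1}$ of them have $\zeta_a=1$.

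The edges of $\mathcal Q(\lambda)$ are parallel to integer vectors of polynomial bit length, determined by the constraint matrix alone. By Hadamard's bound we can compute $\kappa'>0$, of polynomial bit length and independent of $\lambda$, such that $F-\kappa'\theta$ decreases along every edge on which $F$ decreases. A vertex minimizing $F-\kappa'\theta$ then minimizes $F$, and maximizes $\theta$ subject to this. Consequently,
$$\min_{\hat{\mathcal Q}_n}F-\min_{\hat{\mathcal Q}_n}(F-\kappa'\theta)=\kappa'\,2^{m-1}h^{-m-1}\cdot\#\{\text{satisfying assignments}\}.$$
This proves part 1.

For part 2, we may assume $\delta<1$. Take $s\ge4/\delta$. Then $n=h^m\le2^{(s+2)m}$, so $n^{1-\delta}\le2^{(1-\delta/2)sm}$. The supposed algorithm would decide CNF satisfiability on $sm$ variables in this time, up to a polynomial factor, contradicting the hypothesis. ∎

## 6 Concluding remarks

We have shown that the representation problem raised in [1] is real. Among formulations with constraints of bounded dimension, the Minkowski sum of a reduced list of layers has optimal worst-case size up to logarithmic factors. This holds for general nested sets and for sliced families, already with one decision state and one action.

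The examples are built for the purpose and the constants are large. Structured families, such as the caps of the introduction, may compress well. Our size bounds also do not cover large semidefinite blocks, or simulations in which the decision maker chooses actions at auxiliary states.

One quantitative gap remains. For $n=\infty$ and polytopes with only polylogarithmically many facets in $1/\epsilon$, Theorems 2 and 3 place the worst-case exponent of $1/\epsilon$ between $1/3$ and $1/2$. We do not know its value.
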